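\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumerate}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mbA}{\mathbb{A}}
\newcommand{\MCF}{\mathcal{F}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ms}[1]{\mathsf{#1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\adj}{adj}

\title{The Euler Scheme of Deep Fictitious Play Can Miss\\ the Nash Equilibrium When Volatility Is Controlled}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep fictitious play computes an open-loop Nash equilibrium of a stochastic differential game by iterating best responses in the Euler discretization of the game. Its convergence theorem, a contraction estimate, is set in continuous time. We show that if the players control volatility, no smallness condition on the contraction constant can close this gap. For every $N\ge2$ we construct symmetric linear-quadratic $N$-player games, with constant coefficients and a smooth bounded random target, whose best-response map is a contraction with arbitrarily small constant. Their Euler equilibria are unique whenever they exist, yet they approach the true equilibrium along no sequence of deterministic grids with vanishing mesh. In this family we find the exact threshold for failure, the least asymptotic error over all such grids, and a $1/\sin^2$ law for the error on uniform grids. The failure persists under small perturbations within a linear-quadratic class. Above the threshold, for a target of nonzero mean and the zero initial belief, we also find the best order of accuracy that averaging of past play and early stopping can reach on uniform grids. In contrast, for Lipschitz games with costs of quadratic growth and uncontrolled volatility, Euler equilibria are $O(\sqrt h)$-Nash equilibria in continuous time on bounded sets of strategies, where $h$ is the mesh.
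\end{abstract}

\section{Introduction}\label{sec:intro}

An open-loop strategy in a stochastic differential game is a functional of the whole past of the noise. Numerical methods therefore begin by replacing the game with one played on finitely many dates. For a single controller this step is safe under standard assumptions, even when volatility is controlled: piecewise constant controls lose at most a power of the time step \cite{Kr:99,JaPiRe:19}. We show that with two or more players the same step can destroy the solution of a game that is very stable in continuous time.

Consider players $i\in\mc I=\{1,\dots,N\}$ on the time interval $[0,1]$. Their states, stacked into one vector with a deterministic initial value, and their costs are
\begin{equation}\label{def:general}
\begin{aligned}
\ud\bm X_t&=b(\bm X_t,\bm\alpha_t)\ud t+\sigma(\bm X_t,\bm\alpha_t)\ud\bm W_t,\\
J^i(\bm\alpha)&=\EE\Big[\int_0^1f^i(\bm X_t,\bm\alpha_t)\ud t+g^i(\bm X_1)\Big].
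\end{aligned}
\end{equation}
Here $\bm W=(W^0,\dots,W^N)$ is a Brownian motion and $\bm\alpha=(\alpha^1,\dots,\alpha^N)$ is adapted to it. The profile $\bm\alpha$ is an open-loop Nash equilibrium if each $\alpha^i$ minimizes $J^i$ when the other processes are held fixed.

Hu \cite{Hu:21} introduced \emph{deep fictitious play} to compute such equilibria. At each stage every player trains a neural network to respond optimally to what the others did at the previous stage. The networks read the Brownian motion on a time grid, and the state follows the Euler scheme. The algorithm is formulated for general games, with controlled volatility, and the time step is accounted for by the usual weak and strong orders $h$ and $\sqrt h$ of that scheme. The convergence theorem of \cite[Section~3]{Hu:21} concerns the iteration in continuous time. It shows, for the systemic risk model of \cite{CaFoSu:15} and under a smallness condition, that the best-response map contracts the norm $\max_i\norm{\alpha^i}$, where $\norm{\alpha}^2=\EE\int_0^1|\alpha_t|^2\ud t$.

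One would like to improve this to a theorem about the scheme that is actually run: if the coefficients are regular and the best-response map is a strong enough contraction, then exact best responses on a fine grid lead close to the equilibrium. We prove that there is no such theorem for controlled volatility.

The reason is as follows. A player who adjusts her volatility continuously can replicate any centered risk. On a grid she can replicate only the part that is linear in each Gaussian increment, and a step of length $h$ leaves a remainder of size $h$. The players must respond to this remainder with their drifts alone. In doing so they play a deterministic game on the remaining time interval, about which the continuous-time contraction says nothing. That game can be singular for one particular starting date. The remainder created in the step containing this date is then amplified by a factor of order at least $1/h$, so it does not become smaller when the grid is refined.

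\medskip
\noindent{\bf Main contribution.} We work with a family of symmetric linear-quadratic games, indexed by a mean-reversion rate $a$, an interaction strength $\kappa\in(1,a)$ and a terminal weight $c>0$. Each has a unique equilibrium, to which fictitious play converges geometrically in continuous time. The best-response map is Lipschitz with constant $\kappa/\sqrt{2a}$. All grids are deterministic and all best responses are exact.
\begin{enumerate}[(1)]
\item The Euler equilibria converge if and only if $c<c^*:=a/(\kappa-1-\log\kappa)$, and then with the usual orders. For $c\ge c^*$ they converge along no sequence of grids with vanishing mesh. For $c>c^*$ we compute the least asymptotic error over all grids and the exact asymptotics on uniform grids (Theorem~\ref{thm:main}). The contraction constant can be arbitrarily small while the error is arbitrarily large (Proposition~\ref{prop:case}).
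\item If $c>c^*$ and $\kappa^2<2a$, both the contraction and the failure survive small changes of the coefficients in a linear-quadratic class that includes asymmetric games (Theorem~\ref{thm:robust}).
\item If $c>c^*$, the target has nonzero mean and the initial belief is zero, then the least strong error obtainable on a uniform grid by averaging past play and stopping early is $h^{\gamma/2+o(1)}$. The exponent $\gamma\in(0,1)$ is explicit, and it is arbitrarily small for suitable parameters (Theorem~\ref{thm:avg}).
\end{enumerate}
Two positive results locate the cause. With uncontrolled volatility, and under regularity assumptions that our examples satisfy, Euler equilibria are approximate equilibria in continuous time (Theorem~\ref{thm:drift}). In our examples, the costs converge again if the Gaussian increments are replaced by cruder ones taking $N+2$ values (Proposition~\ref{prop:simplex}).

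\medskip
\noindent{\bf Related literature.} Convergence of fictitious play for Markovian equilibria is proved by Han, Hu and Long \cite{HaHuLo:22}, whose analysis includes the time step, by Hu, Long and Zhou \cite{HuLoZh:24} for games on graphs, and by Andersson, Andersson and Ljung \cite{AnAnLj:26} for fully coupled forward-backward systems. Volatility is uncontrolled in all three. Positive results on time discretization include those of Bender and Zhang \cite{BeZh:08} for weakly coupled or monotone forward-backward equations, and of Dianetti, Nendel, Tangpi and Wang \cite{DiNeTaWa:24} for mean field games. Known failures of discretization include superlinearly growing coefficients \cite{HuJeKl:11} and utility maximization without an asymptotic elasticity condition \cite{KrSc:20}. For abstract games it is classical that an equilibrium of a limit game may be reachable only through approximate equilibria \cite{FuLe:86}. We know of no earlier example in which the Euler scheme fails for a game with Lipschitz dynamics, strongly convex individual problems and a contractive best-response map.

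Several ingredients are borrowed. Deterministic linear-quadratic games can lack an open-loop equilibrium for particular horizons \cite{Ei:82,En:98}. The remainder described above is the tracking error of discrete hedging \cite{BeKoLo:00}. Its role recalls sunspots in incomplete markets \cite{CaSh:83} and spectral pollution in Galerkin methods \cite{DaPl:04}. The increments in Proposition~\ref{prop:simplex} are those of He \cite{He:90}. The proof of Theorem~\ref{thm:drift} uses the familiar device of sampling a relaxed control at the grid dates; see, {\it e.g.}, \cite{JiOuZh:25}.

\medskip
\noindent{\bf Organization of the paper.} Section~\ref{sec:grid} defines the Euler game and treats uncontrolled volatility. Section~\ref{sec:LQ} constructs the examples and proves the main theorem, and Section~\ref{sec:numerics} evaluates its constants in one case. Section~\ref{sec:rmk} deals with other beliefs, bounded interactions and other increments.

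\section{Fictitious play on a time grid}\label{sec:grid}

We use the following notation.
\begin{itemize}
\item $(\MCF_t)$ is the augmented filtration of the $\RR^{N+1}$-valued Brownian motion $\bm W$. The $L^2$ norm of a process or of a random variable is $\norm{\cdot}$.
\item $\mbA$ is the set of progressively measurable processes $\alpha$ with $\norm\alpha<\infty$ and values in a closed subset $A$ of a Euclidean space. The profile $\bm\alpha$ without its $i$-th entry is $\bm\alpha^{-i}$.
\item A \emph{grid} is a deterministic partition $0=t_0<\dots<t_m=1$. We put $h_k=t_k-t_{k-1}$, $h=\max_kh_k$, $s_k=1-t_k$ and $\Delta_k=\bm W_{t_k}-\bm W_{t_{k-1}}$.
\item $\tilde\MCF_k=\sigma(\Delta_1,\dots,\Delta_k)$ and $\EE_k=\EE[\,\cdot\,|\tilde\MCF_k]$. A \emph{grid strategy} is an element of $\mbA$ that equals an $\tilde\MCF_{k-1}$-measurable variable $\alpha_k$ on the $k$-th step $[t_{k-1},t_k)$, for each $k$.
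\item $C$ is a positive constant that may change from line to line. Like the constants in $O(\cdot)$, it may depend on the game but not on the grid.
\end{itemize}
In the \emph{Euler game} the players use grid strategies, and
\begin{align*}
\tilde{\bm X}_k&=\tilde{\bm X}_{k-1}+b(\tilde{\bm X}_{k-1},\bm\alpha_k)h_k+\sigma(\tilde{\bm X}_{k-1},\bm\alpha_k)\Delta_k,\qquad \tilde{\bm X}_0=\bm X_0,\\
\tilde J^i(\bm\alpha)&=\EE\Big[\sum_{k=1}^mf^i(\tilde{\bm X}_{k-1},\bm\alpha_k)h_k+g^i(\tilde{\bm X}_m)\Big].
\end{align*}
Its Nash equilibria are the \emph{Euler equilibria}. A $\delta$-equilibrium is a profile from which no player can gain more than $\delta$.

As in \cite{Hu:21}, \emph{fictitious play} is the iteration in which $\alpha^{i,n+1}$ minimizes player $i$'s cost against $\bm\alpha^{-i,n}$. Fictitious play in the Euler game is what deep fictitious play would compute without approximation, sampling or optimization error.

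We assume that $b$ and $\sigma$ are Lipschitz, that $f^i$ and $g^i$ are continuous with at most quadratic growth, and that
\begin{equation}\label{eq:H}
|f^i(x,\bm a)-f^i(y,\bm a)|+|g^i(x)-g^i(y)|\le C(1+|x|+|y|+|\bm a|)\,|x-y|.
\end{equation}
The next result needs neither convexity nor nondegeneracy. It applies to the model tested in \cite{Hu:21}.

\begin{thm}\label{thm:drift}
Under these assumptions, suppose that $\sigma$ does not depend on the actions. If $\bm\alpha$ is a $\delta$-equilibrium of the Euler game, then for all $i\in\mc I$ and $\beta\in\mbA$,
\begin{equation}\label{eq:drift}
J^i(\bm\alpha)\le J^i(\beta,\bm\alpha^{-i})+\delta+C\sqrt h\,\big(1+\norm{\bm\alpha}^2+\norm\beta^2\big).
\end{equation}
\end{thm}

\begin{proof}
Let $V=1+\norm{\bm\alpha}^2+\norm\beta^2$, and let $\bm X$ be the state under $(\beta,\bm\alpha^{-i})$. The usual moment estimates give
\begin{equation}\label{eq:moments}
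\EE\sup_t|\bm X_t|^2\le CV,\qquad \sum_k\int_{t_{k-1}}^{t_k}\EE|\bm X_t-\bm X_{t_{k-1}}|^2\ud t\le ChV.
\end{equation}
Enlarge the probability space by independent uniform variables $U_1,\dots,U_m$, independent of $\bm W$. Using a regular conditional distribution, choose an $A$-valued function $\hat\beta_k$ of $U_k$ and $\bm W_{[0,t_{k-1}]}$ such that, for all Borel $\psi\ge0$,
\begin{equation}\label{eq:sample}
h_k\,\EE[\psi(\hat\beta_k)\,|\,\MCF_{t_{k-1}}]=\EE\Big[\int_{t_{k-1}}^{t_k}\psi(\beta_t)\ud t\,\Big|\,\MCF_{t_{k-1}}\Big].
\end{equation}
This identity extends to $\psi$ with an $\MCF_{t_{k-1}}$-measurable parameter, and it gives $\norm{\hat\beta}=\norm\beta$.

Put $b_k(y)=b(\bm X_{t_{k-1}},(y,\bm\alpha^{-i}_k))$. By \eqref{eq:sample}, the variables
\[
e_k=\int_{t_{k-1}}^{t_k}\big(b_k(\beta_t)-b_k(\hat\beta_k)\big)\ud t
\]
are martingale differences for the filtration $\MCF_{t_k}\vee\sigma(U_1,\dots,U_k)$, with $\sum_k\norm{e_k}^2\le Ch\norm\beta^2$. Since $\sigma$ is uncontrolled,
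\[
\bm X_{t_k}=\bm X_{t_{k-1}}+b_k(\hat\beta_k)h_k+\sigma(\bm X_{t_{k-1}})\Delta_k+e_k+r_k,
\]
where $r_k$ comes only from replacing $\bm X_t$ by $\bm X_{t_{k-1}}$ in $b$ and $\sigma$. By \eqref{eq:moments}, the partial sums of $e_k+r_k$ have second moments at most $ChV$. Let $\hat{\bm X}$ be the Euler state under $(\hat\beta,\bm\alpha^{-i})$. The discrete Gronwall lemma yields $\max_k\norm{\hat{\bm X}_k-\bm X_{t_k}}^2\le ChV$.

By \eqref{eq:sample}, $\beta$ and $\hat\beta$ have the same expected running cost on the $k$-th step when the state is frozen at $\bm X_{t_{k-1}}$. Hence \eqref{eq:H}, \eqref{eq:moments} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:transfer}
|\tilde J^i(\hat\beta,\bm\alpha^{-i})-J^i(\beta,\bm\alpha^{-i})|\le C\sqrt h\,V.
\end{equation}
The $U_k$ and the Brownian bridges between grid dates are jointly independent of $(\Delta_1,\dots,\Delta_m)$. For almost every value of these extra variables, $\hat\beta$ is a grid strategy, while $\bm\alpha^{-i}$ does not depend on them. Fubini's theorem gives $\tilde J^i(\hat\beta,\bm\alpha^{-i})\ge\tilde J^i(\bm\alpha)-\delta$. Finally, for $\beta=\alpha^i$ we have $\hat\beta=\alpha^i$, so \eqref{eq:transfer} also bounds $|\tilde J^i(\bm\alpha)-J^i(\bm\alpha)|$. These three estimates prove \eqref{eq:drift}.
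\end{proof}

\section{Linear-quadratic games with controlled volatility}\label{sec:LQ}

Player $i$ now chooses $\alpha^i=(u^i,v^i)$ with values in $A=\RR\times\RR^{N+1}$, and
\begin{equation}\label{def:Xt}
\ud X^i_t=u^i_t\ud t+v^i_t\cdot\ud\bm W_t,\qquad \ud Y^i_t=(-aY^i_t+u^i_t)\ud t,\qquad X^i_0=Y^i_0=0.
\end{equation}
We write $\overline Y^{-i}=\frac1{N-1}\sum_{j\ne i}Y^j$, and likewise for other quantities. The costs are
\begin{equation}\label{def:J}
J^i(\bm\alpha)=\frac12\,\EE\Big[\int_0^1|\alpha^i_t|^2\ud t+c\,\big(X^i_1-\kappa\overline Y^{-i}_1-\xi\big)^2\Big],\qquad \xi=\varphi(W^0_1).
\end{equation}
One may think of banks that meet a common liability $\xi$ by borrowing at rate $u^i$ and hedging with exposure $v^i$. Recent borrowing by the others, measured by $\overline Y^{-i}$, raises the amount that bank $i$ needs. From now on we assume
\begin{equation}\label{eq:standing}
N\ge2,\qquad 1<\kappa<a,\qquad c>0,\qquad \varphi\in C_b^2(\RR)\text{ is not constant},
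\end{equation}
and all grids have $h<1/a$. With $W^0$ as an extra state, the game satisfies every assumption of Theorem~\ref{thm:drift} except that its volatility is controlled.\footnote{It also fits the format of \cite{Hu:21}, where player $j$'s state is driven only by $W^j$ and $W^0$ but may depend on all actions. Let that state record $W^0$, $Y^j$, $\int u^j\ud t$, and the integrals $\int v^{i,j}\ud W^j$ and $\int v^{i,0}\ud W^0$ for all $i$. Then $X^i$ is a linear function of the stacked states, and the Euler scheme commutes with this linear map.}

We shall show that:
\begin{enumerate}[(a)]
\item in continuous time, fictitious play converges to a unique equilibrium;
\item the Euler game has at most one equilibrium, given by an explicit formula;
\item the two equilibria are close for small $h$ exactly when $c<c^*$.
\end{enumerate}

\subsection{The martingale approach}

The analysis rests on the functions and constants
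\begin{equation}\label{def:D}
K(s)=\frac\kappa a(1-e^{-as}),\quad D(s)=\frac1c+s-K(s),\quad \rho=\frac{K(1)}{1/c+1},\quad \theta=\frac\kappa{\sqrt{2a}}.
\end{equation}
Since $K<\kappa/a<1$, we have $\rho<\kappa/a$, $D(0)>0$, $D(1)>0$, and $1+D>0$ on $[0,1]$. The function $D$ is strictly convex. It is smallest at $\tau_0=(\log\kappa)/a\in(0,1)$, where
\[
D(\tau_0)=\frac1c-\frac1{c^*},\qquad c^*=\frac a{\kappa-1-\log\kappa}.
\]
For $c>c^*$ it thus has two simple zeros, $0<\tau_1<\tau_0<\tau_2<1$.

By It\^o's formula, $\xi=\EE\xi+\int_0^1z_t\ud W^0_t$, where $z_t=\EE[\varphi'(W_1^0)|\MCF_t]$ satisfies $\ud z_t=\EE[\varphi''(W^0_1)|\MCF_t]\ud W^0_t$. Set
\[
\Gamma(t)=\norm{\EE[\varphi''(W^0_1)|\MCF_t]}^2 .
\]
This function is continuous and nondecreasing. It is positive on $(0,1]$, because $\varphi''\not\equiv0$ and convolution with a Gaussian is injective on bounded continuous functions.

\begin{lemma}\label{lem:cont}
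The game \eqref{def:Xt}--\eqref{def:J} has unique best responses, and the best-response map is $\theta$-Lipschitz for $\max_i\norm{\alpha^i}$. There is a unique Nash equilibrium, and fictitious play converges to it from every initial belief with error $O(\rho^n)$. In equilibrium all players use the same strategy $\alpha^*$ and pay
\begin{equation}\label{eq:Jstar}
J^*=\frac{(1/c+1)(\EE\xi)^2}{2D(1)^2}+\frac12\int_0^1\frac{1/c+2-t}{(1+D(1-t))^2}\,\EE z_t^2\ud t\le\frac{\norm\xi^2}{2(1-\rho)^2}.
\end{equation}
\end{lemma}

\begin{proof}
Define bounded operators from $\mbA$ to $L^2(\MCF_1)$ by
\[
L\alpha=\int_0^1u_t\ud t+\int_0^1v_t\cdot\ud\bm W_t,\qquad M\alpha=\kappa\int_0^1e^{-a(1-t)}u_t\ud t .
\]
Then $J^i=\frac12\norm{\alpha^i}^2+\frac c2\norm{L\alpha^i-M\overline\alpha^{-i}-\xi}^2$. The unique best response is $\mc B(\overline\alpha^{-i})$, where
\begin{equation}\label{def:B}
\mc B(\beta)=L^*(1/c+LL^*)^{-1}(\xi+M\beta).
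\end{equation}
Every $R\in L^2(\MCF_1)$ has a representation $R=\EE R+\int_0^1Z_t\cdot\ud\bm W_t$, and $(L^*R)_t=(\EE[R|\MCF_t],Z_t)$. The stochastic Fubini theorem gives
\begin{equation}\label{eq:mult}
LL^*R=\EE R+\int_0^1(2-t)Z_t\cdot\ud\bm W_t,\qquad
ML^*R=K(1)\,\EE R+\int_0^1K(1-t)Z_t\cdot\ud\bm W_t .
\end{equation}
In particular $LL^*\ge1$, so $\norm{L^*(1/c+LL^*)^{-1}}\le1$. The Cauchy--Schwarz inequality gives $\norm M\le\theta$. This proves the Lipschitz bound.

After one stage, and at any equilibrium, the strategies have the form $\alpha^i=L^*R^i$. On such profiles fictitious play acts by
\[
R^i\mapsto(1/c+LL^*)^{-1}(\xi+ML^*\overline R^{-i}).
\]
By \eqref{eq:mult}, this is a $\rho$-contraction for $\max_i\norm{R^i}$, because $K(s)/(1/c+1+s)\le\rho$ on $[0,1]$. At its fixed point every $R^i$ equals
\[
R^*=\frac{\EE\xi}{D(1)}+\int_0^1\frac{z_t}{1+D(1-t)}\ud W^0_t .
\]
For $\alpha^*=L^*R^*$ we have $\xi+M\alpha^*-L\alpha^*=R^*/c$. Hence $J^*=\frac12\langle R^*,(1/c+LL^*)R^*\rangle$, which is the formula in \eqref{eq:Jstar}. The upper bound follows from $D(1)=(1-\rho)(1/c+1)$ and $1+D(s)\ge(1-\rho)(1/c+1+s)$.
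\end{proof}

We now repeat the computation on a grid. For $0\le k\le m$ put
\[
w_k=\prod_{j>k}(1-ah_j),\qquad K_k=\kappa\sum_{j>k}w_jh_j=\frac\kappa a(1-w_k),\qquad D_k=\frac1c+s_k-K_k .
\]
Comparing two products factor by factor gives $0\le e^{-as_k}-w_k\le\frac{a^2}2\sum_jh_j^2$. Therefore
\begin{equation}\label{eq:Dk}
0\le D(s_k)-D_k\le C\sum_jh_j^2\le Ch,\qquad
D_{k-1}-D_k=h_k(1-\kappa w_k)=h_k\big(D'(s_k)+O(h)\big).
\end{equation}
As $K_k<\kappa/a$, the numbers $D_0$ and $1+D_k$ are at least $1-\kappa/a$.

In the Euler game, $L$ is replaced by its restriction $\tilde L$ to grid strategies, and $M$ by $\tilde M\alpha=\kappa\sum_kw_kh_ku_k$. Both map into $L^2(\tilde\MCF_m)$. The best response $\tilde{\mc B}$ is given by \eqref{def:B} with these operators, and
\begin{equation}\label{eq:Ladj}
(\tilde L^*R)_k=\big(\EE_{k-1}R,\ h_k^{-1}\EE_{k-1}[R\Delta_k]\big).
\end{equation}
Let $\mc H_k=\{\zeta\cdot\Delta_k:\zeta\in L^2(\tilde\MCF_{k-1};\RR^{N+1})\}$ be the space of risks that can be hedged on the $k$-th step. Let $\mc U_k$ be the orthogonal complement of $L^2(\tilde\MCF_{k-1})\oplus\mc H_k$ in $L^2(\tilde\MCF_k)$. Then
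\begin{equation}\label{eq:decomp}
L^2(\tilde\MCF_m)=\RR\oplus\bigoplus_{k=1}^m(\mc H_k\oplus\mc U_k).
\end{equation}
By \eqref{eq:Ladj}, the operators $\tilde L\tilde L^*$ and $\tilde M\tilde L^*$ act on each summand as scalars:
\begin{equation}\label{eq:table}
\begin{array}{cccc}
\toprule
R&\tilde L^*R&\tilde L\tilde L^*&\tilde M\tilde L^*\\ \midrule
R\in\RR&(R,\,0)&1&K_0\\
R=\zeta\cdot\Delta_k\in\mc H_k&(R\,1_{[t_k,1)},\ \zeta\,1_{[t_{k-1},t_k)})&1+s_k&K_k\\
R\in\mc U_k&(R\,1_{[t_k,1)},\ 0)&s_k&K_k\\ \bottomrule
\end{array}
\end{equation}
In particular, $\tilde L^*$ maps distinct summands to orthogonal subspaces. The first two rows approximate \eqref{eq:mult}. The third has no counterpart in continuous time.

Since $z$ is a martingale, the component of $\xi$ in $\mc H_k$ is $z_{t_{k-1}}\Delta^0_k$. Its component in $\mc U_k$ is
\begin{equation}\label{eq:eta}
\eta_k=\int_{t_{k-1}}^{t_k}(z_t-z_{t_{k-1}})\ud W^0_t,\qquad
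\norm{\eta_k}^2=\int_{t_{k-1}}^{t_k}(t_k-t)\Gamma(t)\ud t>0 .
\end{equation}
Thus $\norm{\eta_k}^2$ lies between $\frac12h_k^2\Gamma(t_{k-1})$ and $\frac12h_k^2\Gamma(t_k)$. On every grid we define
\[
R^H=\frac{\EE\xi}{D_0}+\sum_k\frac{z_{t_{k-1}}\Delta^0_k}{1+D_k},\qquad \alpha^H=\tilde L^*R^H .
\]

\begin{lemma}\label{lem:disc}
We have $\norm{\alpha^H-\alpha^*}\le C\sqrt h$. An Euler equilibrium exists if and only if $D_k\ne0$ for all $k$. It is then unique, and every player uses $\tilde\alpha=\alpha^H+\tilde L^*\sum_k\eta_k/D_k$. If $\tilde J$ is her cost in the Euler game and $\omega_k=\norm{\eta_k}^2/D_k^2$, then
\begin{equation}\label{eq:errors}
\norm{\tilde\alpha-\alpha^*}=\Big(\sum_ks_k\omega_k\Big)^{1/2}+O(\sqrt h),\qquad
\tilde J-J^*=\frac12\sum_k\Big(\frac1c+s_k\Big)\omega_k+O(h).
\end{equation}
\end{lemma}

\begin{proof}
It\^o's isometry and \eqref{eq:Dk} give $\norm{R^H-R^*}\le C\sqrt h$. The strategies $L^*R^H$ and $\tilde L^*R^H$ have the same volatility. On the $k$-th step their drifts differ by $z_{t_{k-1}}(W^0_t-W^0_{t_{k-1}})/(1+D_k)$. This proves the first claim.

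The Euler equilibria are the profiles $(\tilde L^*R^i)_{i\in\mc I}$ with
\[
(1/c+\tilde L\tilde L^*)R^i-\tilde M\tilde L^*\overline R^{-i}=\xi,\qquad i\in\mc I.
\]
Subtracting two of these equations shows that $R^i-R^j$ is annihilated by $1/c+\tilde L\tilde L^*+\tilde M\tilde L^*/(N-1)$. This operator is positive definite by \eqref{eq:table}, so all $R^i$ equal one variable $R$. The operator $1/c+\tilde L\tilde L^*-\tilde M\tilde L^*$ acts as $D_0$ on $\RR$, as $1+D_k$ on $\mc H_k$, and as $D_k$ on $\mc U_k$. Since $\eta_k\ne0$, a solution exists exactly when no $D_k$ vanishes, and then $R=R^H+\sum_k\eta_k/D_k$.

By \eqref{eq:table}, $\norm{\tilde\alpha-\alpha^H}^2=\sum_ks_k\omega_k$, which gives the first formula in \eqref{eq:errors}. As before, $\tilde J=\frac12\langle R,(1/c+\tilde L\tilde L^*)R\rangle$. The spaces $\mc U_k$ contribute the sum in the second formula. The other summands contribute
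\begin{equation}\label{eq:JH}
\frac{(1/c+1)(\EE\xi)^2}{2D_0^2}+\frac12\sum_k\frac{1/c+1+s_k}{(1+D_k)^2}\,h_k\EE z_{t_{k-1}}^2 .
\end{equation}
This equals $J^*+O(h)$ by \eqref{eq:Dk}, because the integrand in \eqref{eq:Jstar} is a product of Lipschitz functions.
\end{proof}

The two lemmas settle (a) and (b). The main theorem settles (c), and is proved in the next two subsections. Its limits are taken over grids on which an Euler equilibrium exists.

\begin{thm}\label{thm:main}
Assume \eqref{eq:standing}.
\begin{enumerate}[(i)]
\item If $c<c^*$, every sufficiently fine grid has an Euler equilibrium, and fictitious play in the Euler game converges to it. Moreover, $\norm{\tilde\alpha-\alpha^*}=O(\sqrt h)$ and $\tilde J-J^*=O(h)$.
\item If $c=c^*$, then $\norm{\tilde\alpha-\alpha^*}\to\infty$ and $\tilde J\to\infty$ as $h\to0$.
\item If $c>c^*$, set $\mu_j=\Gamma(1-\tau_j)/(2D'(\tau_j)^2)>0$ for $j=1,2$. Then, over all grids,
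\begin{equation}\label{eq:liminf}
\liminf_{h\to0}\norm{\tilde\alpha-\alpha^*}^2=\sum_{j=1}^2\tau_j\mu_j,\qquad
\liminf_{h\to0}\,(\tilde J-J^*)=\frac12\sum_{j=1}^2\Big(\frac1c+\tau_j\Big)\mu_j .
\end{equation}
\item If $c>c^*$ and the grids are uniform, then as $h\to0$,
\begin{equation}\label{eq:sine}
\norm{\tilde\alpha-\alpha^*}^2\sim\sum_{j=1}^2\frac{\pi^2\tau_j\mu_j}{\sin^2(\pi\tau_{j,h}/h)},\qquad
\tilde J-J^*\sim\frac12\sum_{j=1}^2\frac{\pi^2(1/c+\tau_j)\mu_j}{\sin^2(\pi\tau_{j,h}/h)} .
\end{equation}
Here $\sim$ means that the ratio tends to one, and $\tau_{j,h}=\tau_j+O(h)$ are the zeros of $D^h(s)=\frac1c+s-\frac\kappa a\big(1-(1-ah)^{s/h}\big)$.
\end{enumerate}
\end{thm}

\begin{remark}
None of these constants depends on $N$. Nor does it help to let piecewise constant strategies observe the whole Brownian past at the grid dates. That enlarges $\mc H_k$ and $\mc U_k$, but leaves \eqref{eq:table} and the components of $\xi$ unchanged.
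\end{remark}

Strong mean reversion is one of the regimes in which \cite{Hu:21} obtains a contraction. It gives one here too, whatever the value of $c$.

\begin{proposition}\label{prop:case}
Let $N\ge2$, $0<\eps\le\frac12$, $\varphi=\cos$, $\kappa=2$ and $a=2/\eps^2$. There is a value of $c$ for which:
\begin{enumerate}[(i)]
\item the best-response map is an $\eps$-contraction for $\max_i\norm{\alpha^i}$, and $J^*<1$;
\item every uniform grid with $h<1/a$ has exactly one Euler equilibrium;
\item on every sufficiently fine grid, any Euler equilibrium has $\norm{\tilde\alpha-\alpha^*}>1/\eps$ and $\tilde J>1/\eps$, and each player can gain more than $1/\eps$ by deviating from it in the continuous-time game.
\end{enumerate}
For this game, \eqref{eq:drift} fails whatever the constant $C$.
\end{proposition}

\begin{proof}
We have $\theta=\eps$ and $\rho<1/4$, so (i) follows from Lemma~\ref{lem:cont}. By Lemma~\ref{lem:disc}, each grid excludes finitely many values of $c$. So (ii) holds for $c$ outside a countable set.

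Put $e=\norm{\tilde\alpha-\alpha^*}$. The cost $J^i$ is $1$-strongly convex in $\alpha^i$, so the deviation $\beta=\mc B(\tilde\alpha)$ gains at least
\[
\tfrac12\norm{\tilde\alpha-\mc B(\tilde\alpha)}^2\ge\tfrac12(1-\theta)^2e^2\ge e^2/8 .
\]
As $c\downarrow c^*$ we have $\tau_j\to\tau_0\in(0,1)$ and $D'(\tau_j)\to0$, hence $\mu_j\to\infty$. So (iii) follows from \eqref{eq:liminf} for $c$ slightly above $c^*$. Finally $\norm{\beta-\alpha^*}\le e$. Thus \eqref{eq:drift} would give $e^2\le C\sqrt h(1+e^2)$, which contradicts (iii) for small $h$.
\end{proof}

\subsection{Proof of the threshold}

This subsection proves parts (i) and (ii) of Theorem~\ref{thm:main}, and the lower bounds in (iii).

Let $c<c^*$. Then $D\ge1/c-1/c^*>0$, so by \eqref{eq:Dk} the $D_k$ are bounded below by a positive constant on fine grids. By \eqref{eq:eta}, $\sum_k\omega_k\le C\sum_kh_k^2\le Ch$, and \eqref{eq:errors} gives the two rates. On the summands in \eqref{eq:decomp}, the operator $(1/c+\tilde L\tilde L^*)^{-1}\tilde M\tilde L^*$ multiplies by the \emph{gains}
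\begin{equation}\label{eq:gains}
\tilde\rho=\frac{K_0}{1/c+1}<\frac\kappa a\ \text{ on }\RR,\qquad
\frac{K_k}{1/c+1+s_k}\le\tilde\rho\ \text{ on }\mc H_k,\qquad
\lambda_k=\frac{K_k}{1/c+s_k}\ \text{ on }\mc U_k .
\end{equation}
Since $D_k>0$ means $\lambda_k<1$, fictitious play converges as in Lemma~\ref{lem:cont}. This proves (i).

Now let $c\ge c^*$, and suppose that no $D_k$ vanishes. Call $k$ a \emph{crossing} if $D_{k-1}D_k<0$. At a crossing, \eqref{eq:Dk} gives
\[
|D_k|<|D_{k-1}-D_k|\le h_k\big(|D'(s_k)|+Ch\big).
\]
It follows that $D(s_k)=O(h)$, so $s_k$ is within $o(1)$ of a zero of $D$. It also follows from \eqref{eq:eta} that
\begin{equation}\label{eq:crossing}
\omega_k\ge\frac{\Gamma(t_{k-1})}{2\big(|D'(s_k)|+Ch\big)^2}.
\end{equation}
The length $h_k$ of the step has cancelled, which is why no choice of grid can help.

Suppose that $c>c^*$. We have $D_0>0$ and $D_m>0$, while on a fine grid $D_l<0$ for the $s_l$ nearest to $\tau_0$. There is therefore a crossing on each side of $l$. At these two crossings $s_k$ tends to $\tau_1$ and to $\tau_2$, and \eqref{eq:crossing} gives $\omega_k\ge\mu_j-o(1)$. All terms of the sums in \eqref{eq:errors} are nonnegative, so ``$\ge$'' holds in both parts of \eqref{eq:liminf}.

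Suppose that $c=c^*$, so that $\tau_0$ is the only zero of $D$ and $D'(\tau_0)=0$. Choose $k$ with $t_{k-1}<1-\tau_0\le t_k$. If $D_k>0$, then $D_k\le D(s_k)\le Ch_k^2$, so $\omega_k\ge1/(Ch^2)$. If $D_k<0$, there is a crossing, and the right side of \eqref{eq:crossing} tends to infinity there. In both cases some index $l$ has $s_l\to\tau_0>0$ and $\omega_l\to\infty$. By \eqref{eq:errors}, this proves (ii).

\subsection{Identifying the error}

Let $c>c^*$. We first show that the lower bounds in \eqref{eq:liminf} are attained. For small $\delta>0$, take a grid with the two steps $[1-\tau_j-\delta^3,\,1-\tau_j+\delta^2)$, $j=1,2$, and with all other steps of length at most $\delta^4$. Then $\sum_kh_k^2\le C\delta^4$, and every $s_k$ is at distance at least $\delta^3$ from $\{\tau_1,\tau_2\}$. The zeros are simple, so $|D(s)|\ge\operatorname{dist}(s,\{\tau_1,\tau_2\})/C$ on $[0,1]$. By \eqref{eq:Dk},
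\[
D_k=D(s_k)(1+O(\delta))\ne0\qquad\text{for all }k.
\]
The two long steps have $h_k=\delta^2+\delta^3$ and $s_k=\tau_j-\delta^2$, so for them $\omega_k\to\mu_j$. The other $\omega_k$ sum to at most $C\delta^4\int_{\delta^3/2}^\infty x^{-2}\ud x=O(\delta)$. With \eqref{eq:errors}, this completes (iii).

On a uniform grid $D_k=D^h(s_k)$, and $s_k/h$ runs through $0,1,\dots,m-1$ as $k$ runs from $m$ down to $1$. The function $D^h$ is strictly convex, and $D^h-D=O(h)$ in $C^1[0,1]$. For small $h$ it therefore has exactly two zeros $\tau_{j,h}=\tau_j+O(h)$.

Fix a small $\delta>0$. The $\omega_k$ with $s_k$ farther than $\delta$ from both $\tau_1$ and $\tau_2$ sum to $O(h/\delta^2)$. If $|s_k-\tau_j|\le\delta$, the mean value theorem and \eqref{eq:eta} give
\[
\omega_k=\frac{\mu_j(1+r_k)}{(s_k/h-\tau_{j,h}/h)^2},
\]
where $\max_k|r_k|\to0$ when first $h\to0$ and then $\delta\to0$. Extending the sum of these fractions, without the factors $1+r_k$, to all integers changes it by $O(h/\delta)$. Now use
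\[
\sum_{l\in\mathbb Z}\frac1{(l-x)^2}=\frac{\pi^2}{\sin^2\pi x},\qquad x\notin\mathbb Z,
\]
with $x=\tau_{j,h}/h$, which is not an integer because no $D_k$ vanishes. The right side is at least $\pi^2$, so additive errors that tend to zero are also relative errors that tend to zero. Insert this in \eqref{eq:errors}, let $h\to0$, and then let $\delta\to0$. We obtain \eqref{eq:sine}, and Theorem~\ref{thm:main} is proved. \qed

\subsection{Perturbing the model}

The failure does not depend on symmetry or on the explicit solution. Consider the games with state $\bm X\in\RR^{2N}$, the same actions and the same $\xi$, given by
\begin{equation}\label{def:LQgen}
\begin{aligned}
\ud\bm X_t&=\Big(\ms A\bm X_t+\sum_i\ms B_iu^i_t\Big)\ud t+\sum_i\ms C_i\,(v^i_t\cdot\ud\bm W_t),\\
J^i&=\EE\Big[\int_0^1\Big(\tfrac12|\alpha^i_t|^2+u^i_t\,\ms q_i^\top\bm X_t+\tfrac12\bm X_t^\top\ms Q_i\bm X_t\Big)\ud t+\tfrac12\bm X_1^\top\ms G_i\bm X_1-\xi\,\ms r_i^\top\bm X_1\Big].
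\end{aligned}
\end{equation}
The coefficients are a matrix $\ms A$, symmetric matrices $\ms Q_i,\ms G_i$, and vectors $\ms B_i,\ms C_i,\ms q_i,\ms r_i$. This class allows mean reversion and running costs of the kind used in \cite{CaFoSu:15,Hu:21}. Up to an additive constant in the costs, it contains \eqref{def:Xt}--\eqref{def:J}, with $\bm X=(X^1,\dots,X^N,Y^1,\dots,Y^N)$. We call that game the base game.

\begin{thm}\label{thm:robust}
Assume \eqref{eq:standing}, $c>c^*$ and $\theta<1$. For all coefficients in some neighborhood of those of the base game, and every deterministic initial state, the best-response map of \eqref{def:LQgen} is a contraction for $\max_i\norm{\alpha^i}$. If $\bm X^*$ is the state in its unique equilibrium, then
\[
\liminf\norm{\tilde{\bm X}_m-\bm X^*_1}>0
\]
along every sequence of Euler equilibria with $h\to0$.
\end{thm}

\begin{proof}
Each $J^i$ is a quadratic functional whose Hessian depends continuously on the coefficients, in operator norm. In the base game its $(\alpha^i,\alpha^i)$ block is at least the identity. So best responses remain unique nearby, and the linear part of the best-response map keeps a norm below one.

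\emph{Step 1: a deterministic boundary value problem.} Take an Euler equilibrium and define
\[
P^i_m=\ms G_i\tilde{\bm X}_m-\ms r_i\xi,\qquad
P^i_{j-1}=P^i_j+h_j\big(\ms A^\top P^i_j+\ms Q_i\tilde{\bm X}_{j-1}+\ms q_iu^i_j\big).
\]
Differentiating $\tilde J^i$ in $u^i_j$ gives $u^i_j=-\ms q_i^\top\tilde{\bm X}_{j-1}-\ms B_i^\top\EE_{j-1}P^i_j$.

Fix $k$. Let $x_j$, $p^i_j$, $\upsilon^i_j$ be the images of $\tilde{\bm X}_j$, $P^i_j$, $u^i_j$ under the linear map $Z\mapsto\EE[Z\eta_k]/\norm{\eta_k}^2$. This map sends $\xi$ to $1$. It annihilates $\tilde{\bm X}_k$, whose entries lie in $L^2(\tilde\MCF_{k-1})\oplus\mc H_k$, and it annihilates every $v^i_j\cdot\Delta_j$. For $j>k$ it takes the same value at $P^i_j$ and $\EE_{j-1}P^i_j$. Hence $x_k=0$, and for $j>k$,
\begin{equation}\label{eq:bvp}
\begin{aligned}
x_j-x_{j-1}&=h_j\Big(\ms Ax_{j-1}+\sum_i\ms B_i\upsilon^i_j\Big),&\qquad \upsilon^i_j&=-\ms q_i^\top x_{j-1}-\ms B_i^\top p^i_j,\\
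p^i_{j-1}-p^i_j&=h_j\big(\ms A^\top p^i_j+\ms Q_ix_{j-1}+\ms q_i\upsilon^i_j\big),& p^i_m&=\ms G_ix_m-\ms r_i .
\end{aligned}
\end{equation}
For small $h$ this recursion can be solved backward from $x_m$. It gives $x_j=\Phi_jx_m-\psi_j$, where the matrices $\Phi_j$ and vectors $\psi_j$ do not depend on $k$. The recursion is a consistent one-step scheme for a linear differential equation with constant coefficients. So
\begin{equation}\label{eq:shoot}
\Phi_j=\Phi(s_j)+O(h),\qquad\psi_j=\psi(s_j)+O(h),\qquad|\Phi_j-\Phi_{j-1}|\le Ch_j,
\end{equation}
where $x(1-s)=\Phi(s)x(1)-\psi(s)$ is the corresponding relation for the differential equation. Both $\Phi$ and $\psi$ are jointly continuous in $s$ and the coefficients.

\emph{Step 2: the base game.} Let $\ell$ be the $N\times2N$ matrix with $(\ell\bm X)_i=X^i-\kappa\overline Y^{-i}$. Let $E(s)$ be the $2N\times N$ matrix with upper block $sI$ and lower block $\kappa^{-1}K(s)I$. In the base game $Y^i$ does not enter $J^i$, so the differential equation has the constant controls $\upsilon=c(\bm1-\ell x(1))$. Since $x(1)=e^{s\ms A}x(1-s)+E(s)\upsilon$, we get
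\[
\Phi(s)=e^{-s\ms A}\big(I+cE(s)\ell\big),\qquad\psi(s)=c\,e^{-s\ms A}E(s)\bm1 .
\]
The $N\times N$ matrix $I+c\ell E(s)$ has the eigenvalue $cD(s)$ on $\bm1$, and the positive eigenvalue $1+cs+cK(s)/(N-1)$ on $\bm1^\perp$. Hence $\det\Phi=\chi D$ with $\chi$ continuous and positive, and $\Phi E\bm1=D\psi$. Multiplying by the adjugate gives $\adj(\Phi)\psi=\chi E\bm1$ where $D\ne0$, and so everywhere by continuity.

On the interval $\mc S=[\tau_1/2,\tau_0]$, therefore, $\adj(\Phi)\psi$ never vanishes, and $\det\Phi$ has opposite signs at the two endpoints. Both properties persist for nearby coefficients.

\emph{Step 3: conclusion.} By \eqref{eq:shoot}, every fine grid has an index $k$ with $s_{k-1},s_k\in\mc S$ and $\det\Phi_{k-1}\det\Phi_k\le0$. For this index $|\det\Phi_k|\le Ch_k$. Apply Step 1 with this $k$. The condition $x_k=0$ gives $(\det\Phi_k)\,x_m=\adj(\Phi_k)\psi_k$, so $|x_m|\ge1/(Ch_k)$. By \eqref{eq:eta},
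\[
\frac{|\EE[\tilde{\bm X}_m\eta_k]|}{\norm{\eta_k}}=|x_m|\,\norm{\eta_k}\ge\frac1C .
\]
On the other hand $\eta_k$ is a stochastic integral over $[t_{k-1},t_k]$, so
\[
\frac{|\EE[\bm X^*_1\eta_k]|}{\norm{\eta_k}}\le\norm{\EE[\bm X_1^*|\MCF_{t_k}]-\EE[\bm X^*_1|\MCF_{t_{k-1}}]} .
\]
This tends to zero with $h$, uniformly in $k$. The Cauchy--Schwarz inequality now gives $\norm{\tilde{\bm X}_m-\bm X_1^*}\ge1/C-o(1)$.
\end{proof}

\section{A numerical example}\label{sec:numerics}

The error is large already for moderate parameters. Take any $N\ge2$ and
\[
\kappa=2,\qquad a=8,\qquad c=32,\qquad\varphi=\cos .
\]
The numbers below are evaluated from the formulas of Section~\ref{sec:LQ}; no simulation is involved. We have $\theta=1/2$ and $\rho\approx0.242$, so in continuous time the error of fictitious play is $O(4^{-n})$. Since $\norm\xi^2=(1+e^{-2})/2$, the bound \eqref{eq:Jstar} gives $J^*<0.5$.

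The threshold is $c^*\approx26.07$, and $\Gamma(t)=e^{-1}\cosh t$. With $x=8s$, the equation $D(s)=0$ reads $x+2e^{-x}=7/4$. This gives
\[
\tau_1\approx0.0467,\qquad\tau_2\approx0.1313,\qquad\mu_1\approx1.94,\qquad\mu_2\approx2.86 .
\]
By \eqref{eq:liminf}, even the best fine grids overstate the cost by about $0.31$. By \eqref{eq:sine}, uniform grids are asymptotically worse by a factor of at least $\pi^2$. So on every sufficiently fine uniform grid, an Euler equilibrium reports a cost above $3$, while the true cost is below $0.5$.

\section{Conclusion, discussion and extension}\label{sec:rmk}

With uncontrolled volatility, Euler equilibria are approximate equilibria of the original game in the sense of \eqref{eq:drift}. With controlled volatility this can fail on all fine grids, however strongly the continuous-time best-response map contracts. The trouble lies in the discrete game, so it is not removed by larger networks, more samples or better optimization.

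The Euler game does have \emph{approximate} equilibria near the true one. Indeed, $\tilde{\mc B}(\alpha^H)-\alpha^H=\tilde L^*\sum_k\eta_k/(1/c+s_k)$ has norm $O(\sqrt h)$. We ask next how closely variants of fictitious play can approach them, and then consider two changes to the model. We have not treated random grids or counterexamples with compact action sets.

\subsection{Averaged beliefs and early stopping}\label{sec:avg}

Section~5 of \cite{Hu:21} suggests responding to a weighted average of past play, as in Brown's process \cite{Br:51}, or letting the players move in turn. To cover all such rules at once, let $\mc P$ be the set of polynomials $p(x)=\sum_np_nx^n$ with $p_n\ge0$ and $p(1)=1$. Put
\[
\tilde\alpha[p]=\sum_np_n\tilde{\mc B}^n(0),\qquad\alpha[p]=\sum_np_n\mc B^n(0).
\]
The set $\{\tilde\alpha[p]:p\in\mc P\}$ is convex and contains $0$. Since $\tilde{\mc B}$ is affine, $\tilde{\mc B}(\tilde\alpha[p])=\tilde\alpha[xp]$. So this set contains every strategy that can arise from the zero initial belief when the players, in any order, respond to convex combinations of their opponents' past strategies. It also contains all averages of these strategies. The weights and the stopping stage may depend on the player, the grid and the game.

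\begin{thm}\label{thm:avg}
Assume \eqref{eq:standing}, $c>c^*$ and $\EE\xi\ne0$. Set
\[
\Lambda=\max_{0\le s\le1}\frac{K(s)}{1/c+s}>1,\qquad\gamma=\frac{\log(1/\rho)}{\log(\Lambda/\rho)}\in(0,1).
\]
\begin{enumerate}[(i)]
\item If $p^{(n)}\in\mc P$ and $\alpha[p^{(n)}]\to\alpha^*$, then $\norm{\tilde\alpha[p^{(n)}]}\to\infty$ on every sufficiently fine grid.
\item On uniform grids, $\inf_{p\in\mc P}\norm{\tilde\alpha[p]-\alpha^*}=h^{\gamma/2+o(1)}$ as $h\to0$. Plain fictitious play attains this order when stopped at stage $n=\lceil\log(1/h)/(2\log(\Lambda/\rho))\rceil$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $q(x)=\sum_{n\ge1}p_n(1+x+\dots+x^{n-1})$. Then $p(x)=1+(x-1)q(x)$, and $q$ is nondecreasing on $[0,\infty)$. Iterating the best response gives $\tilde\alpha[p]=\tilde L^*R$, where on each summand of \eqref{eq:decomp} the component of $R$ is that of $(1/c+\tilde L\tilde L^*)^{-1}\xi$, multiplied by the value of $q$ at the gain \eqref{eq:gains}.

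In particular, the expected drift of $\tilde\alpha[p]$ is $(1-p(\tilde\rho))\EE\xi/D_0$. In the same way, that of $\alpha[p]$ is $(1-p(\rho))\EE\xi/D(1)$, and that of $\alpha^*$ is $\EE\xi/D(1)$.

Fix $\lambda\in(1,\Lambda)$; constants may now depend on $\lambda$. There is a compact interval $\mc S\subset(0,1)$ of positive length such that, on fine grids, $\lambda_k\ge\lambda$ whenever $s_k\in\mc S$. Let $\Pi$ be the orthogonal projection of $\mbA$ onto $\tilde L^*\bigoplus_k\mc U_k$. Then
\begin{equation}\label{eq:Upart}
\norm{\Pi\tilde\alpha[p]}^2=\sum_k\frac{s_k\,q(\lambda_k)^2\norm{\eta_k}^2}{(1/c+s_k)^2}\ge\frac{q(\lambda)^2}C\sum_{s_k\in\mc S}h_k^2 .
\end{equation}
Put $g=\log(1/\rho)/\log(\lambda/\rho)\in(0,1)$, so that $\rho^{1-g}\lambda^g=1$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
1=\sum_n(p_n\rho^n)^{1-g}(p_n\lambda^n)^g\le p(\rho)^{1-g}p(\lambda)^g .
\end{equation}

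In (i), convergence of the expected drifts forces $p^{(n)}(\rho)\to0$. Then $p^{(n)}(\lambda)\to\infty$ by \eqref{eq:holder}, and the claim follows from \eqref{eq:Upart}.

For (ii), let $e=\norm{\tilde\alpha[p]-\alpha^*}$. By \eqref{eq:Dk}, $\rho\le\tilde\rho\le\rho+Ch$ and $D_0=D(1)+O(h)$. Comparing expected drifts gives
\[
p(\rho)\le p(\tilde\rho)\le C(e+h).
\]
Since $\Pi\alpha^H=0$, Lemma~\ref{lem:disc} gives $\norm{\Pi\alpha^*}\le C\sqrt h$. On a uniform grid the last sum in \eqref{eq:Upart} is at least $h/C$. Hence $q(\lambda)\sqrt h\le C(e+\sqrt h)$, and so
\[
p(\lambda)\le C(e+\sqrt h)/\sqrt h .
\]
Now \eqref{eq:holder} yields $e+\sqrt h\ge h^{g/2}/C$, uniformly in $p$. As $g<1$, we get $e\ge h^{g/2}/C$ for small $h$. Letting $\lambda\uparrow\Lambda$ proves the lower bound.

For the upper bound take $p(x)=x^n$. The gains on $\RR$ and $\mc H_k$ are at most $\tilde\rho$, so $\norm{(I-\Pi)\tilde\alpha[p]-\alpha^H}\le C\tilde\rho^{\,n}$. Also $q(\lambda_k)\le n(\Lambda+Ch)^n$. The equality in \eqref{eq:Upart} and Lemma~\ref{lem:disc} give
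\[
e\le C\big((\rho+Ch)^n+n(\Lambda+Ch)^n\sqrt h+\sqrt h\big).
\]
For the stated $n$ this is $O(h^{\gamma/2}\log(1/h))$.
\end{proof}

The exponent can be arbitrarily small. Take $a=c=2\kappa$ and let $\kappa\to\infty$. Then $\rho\to1/2$ from below, so the continuous-time iteration still has error $O(2^{-n})$, although $\theta$ is no longer below one. Evaluating at $s=1/a$ gives $\Lambda\ge\kappa(1-e^{-1})/2\to\infty$. Hence $c>c^*$ for large $\kappa$, and $\gamma\to0$.

\subsection{Convergence to a spurious equilibrium}

Divergence of the iterates would at least be noticed in a computation. If the interaction saturates, they can instead settle at a wrong answer.

\begin{proposition}
Let $N\ge2$, $1<\kappa<a$, $c>c^*$ and $\theta<1$. In \eqref{def:J}, replace $\kappa\overline Y_1^{-i}+\xi$ by $\tanh(\kappa\overline Y^{-i}_1)$. Then the best-response map is a $\theta$-contraction, and the unique equilibrium is zero, with zero cost. On every sufficiently fine grid, however, there are initial beliefs arbitrarily close to zero from which fictitious play in the Euler game converges geometrically to an Euler equilibrium whose norm and cost are at least $1/C$.
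\end{proposition}

\begin{proof}
The best response is \eqref{def:B} with $\tanh(M\beta)$ in place of $\xi+M\beta$, which gives the first claim. Choose $k$ with $s_k$ nearest to $\tau_0$. Let $\eta=1$ if $|\Delta^0_k|$ exceeds its median, and $\eta=-1$ otherwise. This variable is centered, even in $\Delta_k$ and independent of $\tilde\MCF_{k-1}$, so $\eta\in\mc U_k$.

Since $\tanh(x\eta)=\eta\tanh x$, \eqref{eq:table} shows that the best response to $r\tilde L^*\eta$ is $r'\tilde L^*\eta$, with
\[
r'=\frac{\tanh(K_kr)}{1/c+s_k}.
\]
This map is increasing, bounded and strictly concave on $[0,\infty)$, and its slope at zero is $\lambda_k>1$. It has one positive fixed point $r^*$, at which its slope is below one, and all orbits starting at $r>0$ converge to $r^*$. As $h\to0$, $r^*$ tends to the positive solution of $(1/c+\tau_0)r=\tanh(K(\tau_0)r)$. The strategy $r^*\tilde L^*\eta$ has norm $\sqrt{s_k}\,r^*$, and the equilibrium cost is $\frac12(1/c+s_k)(r^*)^2$.
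\end{proof}

Along these iterations the relative change of the costs tends to zero. The stopping test of \cite[Algorithm~1]{Hu:21} therefore does not detect the error.

\subsection{Other increments}

All the damage comes from the spaces $\mc U_k$, and these depend on how the noise is simulated. On a uniform grid, take $\Delta_k=\sqrt h\,\epsilon_k$, where the $\epsilon_k$ are independent and uniform on the $N+2$ vertices of a regular simplex in $\RR^{N+1}$, with mean zero and identity covariance \cite{He:90}. Take $\xi=\varphi(\sum_k\Delta_k^0)$ as the target.

\begin{proposition}\label{prop:simplex}
Assume \eqref{eq:standing}, with any $c>0$, and let $h<1/a$. With these increments, the discretization of \eqref{def:Xt}--\eqref{def:J} has a unique equilibrium. Fictitious play converges to it from every initial belief with error $O((\kappa/a)^n)$, and the equilibrium cost tends to $J^*$ as $h\to0$.
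\end{proposition}

\begin{proof}
The derivation of \eqref{eq:table} used only the independence and the first two moments of the increments. Every function on the vertices of a simplex is affine, so now $\mc U_k=\{0\}$. The remaining gains in \eqref{eq:gains} are below $\kappa/a$, which proves the first two claims.

The equilibrium cost is \eqref{eq:JH} with $h_k\EE z_{t_{k-1}}^2$ replaced by $F_k-F_{k-1}$, where $F_k=\norm{\EE_k\xi}^2$. We have $F_k=\EE[\varphi(S+S')\varphi(S+S'')]$, where $S=\sum_{j\le k}\Delta_j^0$, and $S',S''$ are copies of $\sum_{j>k}\Delta^0_j$, independent of each other and of $S$. The central limit theorem gives
\[
F_{\lfloor t/h\rfloor}\to\norm{\EE[\varphi(W^0_1)|\MCF_t]}^2=(\EE\varphi(W^0_1))^2+\int_0^t\EE z_r^2\ud r,\qquad 0\le t\le1 .
\]
So the positive measures with mass $F_k-F_{k-1}$ at $t_k$ converge weakly to $\EE z_t^2\ud t$. Together with \eqref{eq:Dk}, this shows that the cost converges to \eqref{eq:Jstar}.
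\end{proof}

For these games with $c\ge c^*$, then, increments with the exact Brownian law give the wrong equilibrium cost, while increments that match only two moments give the right one. We leave open whether such increments restore convergence for all games with a contractive best-response map.

\begin{thebibliography}{99}

\bibitem{AnAnLj:26}
A.~Andersson, K.~Andersson, and P.~Ljung.
Convergence of fictitious play for fully coupled FBSDEs in finite-player stochastic differential games.
{\em arXiv:2607.08861}, 2026.

\bibitem{BeZh:08}
C.~Bender and J.~Zhang.
Time discretization and Markovian iteration for coupled FBSDEs.
{\em Annals of Applied Probability}, 18(1):143--177, 2008.

\bibitem{BeKoLo:00}
D.~Bertsimas, L.~Kogan, and A.~W. Lo.
When is time continuous?
{\em Journal of Financial Economics}, 55(2):173--204, 2000.

\bibitem{Br:51}
G.~W. Brown.
Iterative solution of games by fictitious play.
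In {\em Activity Analysis of Production and Allocation}, pages 374--376. Wiley, 1951.

\bibitem{CaFoSu:15}
R.~Carmona, J.-P. Fouque, and L.-H. Sun.
Mean field games and systemic risk.
{\em Communications in Mathematical Sciences}, 13(4):911--933, 2015.

\bibitem{CaSh:83}
D.~Cass and K.~Shell.
Do sunspots matter?
{\em Journal of Political Economy}, 91(2):193--227, 1983.

\bibitem{DaPl:04}
E.~B. Davies and M.~Plum.
Spectral pollution.
{\em IMA Journal of Numerical Analysis}, 24(3):417--438, 2004.

\bibitem{DiNeTaWa:24}
J.~Dianetti, M.~Nendel, L.~Tangpi, and S.~Wang.
Pasting of equilibria and Donsker-type results for mean field games.
{\em arXiv:2411.00633}, 2024.

\bibitem{Ei:82}
T.~Eisele.
Nonexistence and nonuniqueness of open-loop equilibria in linear-quadratic differential games.
{\em Journal of Optimization Theory and Applications}, 37:443--468, 1982.

\bibitem{En:98}
J.~C. Engwerda.
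On the open-loop Nash equilibrium in LQ-games.
{\em Journal of Economic Dynamics and Control}, 22(5):729--762, 1998.

\bibitem{FuLe:86}
D.~Fudenberg and D.~Levine.
Limit games and limit equilibria.
{\em Journal of Economic Theory}, 38(2):261--279, 1986.

\bibitem{HaHuLo:22}
J.~Han, R.~Hu, and J.~Long.
Convergence of deep fictitious play for stochastic differential games.
{\em Frontiers of Mathematical Finance}, 1(2), 2022. arXiv:2008.05519.

\bibitem{He:90}
H.~He.
Convergence from discrete- to continuous-time contingent claims prices.
{\em Review of Financial Studies}, 3(4):523--546, 1990.

\bibitem{Hu:21}
R.~Hu.
Deep fictitious play for stochastic differential games.
{\em Communications in Mathematical Sciences}, 19(2):325--353, 2021. arXiv:1903.09376.

\bibitem{HuLoZh:24}
R.~Hu, J.~Long, and H.~Zhou.
Finite-agent stochastic differential games on large graphs: I. The linear-quadratic case.
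{\em arXiv:2406.09523}, 2024.

\bibitem{HuJeKl:11}
M.~Hutzenthaler, A.~Jentzen, and P.~E. Kloeden.
Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients.
{\em Proceedings of the Royal Society A}, 467:1563--1576, 2011.

\bibitem{JaPiRe:19}
E.~R. Jakobsen, A.~Picarelli, and C.~Reisinger.
Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems.
{\em Electronic Communications in Probability}, 24, 2019.

\bibitem{JiOuZh:25}
Y.~Jia, D.~Ouyang, and Y.~Zhang.
Accuracy of discretely sampled stochastic policies in continuous-time reinforcement learning.
Preprint, 2025.

\bibitem{KrSc:20}
D.~M. Kreps and W.~Schachermayer.
Convergence of optimal expected utility for a sequence of discrete-time markets.
{\em Mathematical Finance}, 30(4):1205--1228, 2020.

\bibitem{Kr:99}
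N.~V. Krylov.
Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies.
{\em Electronic Journal of Probability}, 4, 1999.

\end{thebibliography}

\end{document}
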